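\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\DeclareMathOperator{\av}{av}
\newcommand{\bt}{\pmb{\theta}}
\newcommand{\bx}{\pmb{\xi}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Terminal States and Centroid Paths in Phase Balancing With Positive Heterogeneous Gains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Unit-speed agents steered by the all-to-all phase balancing law typically end in a balanced formation with their centroid at rest. This paper asks which pairs of final formation and centroid displacement can occur, and in how many ways. For $N\ge3$ agents and any fixed positive gains, we prove that every non-collinear balanced formation occurs with every displacement, for exactly one choice of initial headings. The correspondence is an analytic diffeomorphism. We also prove that, for positive gains and all initial headings, every arc of the centroid's path is at most $17\kappa$ times as long as its chord, where $\kappa$ is the ratio of the largest gain to the smallest. In particular, a moving centroid never revisits a point. The bound does not depend on $N$, and its linear growth in $\kappa$ is sharp for every $N\ge3$.
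\end{abstract}

\section{Introduction}

\subsection{Prelude}
A group of unit-speed agents is balanced when its velocity vectors sum to zero. The standard law for reaching such a state is the repulsive Kuramoto law \cite{SPL}. Jain and Ghose \cite{JG} gave each agent its own gain and studied two outcomes of a run. One is the final formation, that is, the list of limiting headings. The other is the convergence point, where the centroid stops. They treated the first for two and three agents, and the second for two agents.

For $N\ge3$, the non-collinear balanced formations have $N-2$ degrees of freedom, and the convergence point has two. Together they have as many as the initial headings. It is therefore natural to ask whether the two outcomes can be prescribed independently, and whether they determine the run that produced them.

\subsection{Motivations}
A fleet may have to stop over a given point and disperse in given directions. One would like to know that suitable initial headings exist, that they are unique, and that they depend stably on the target. One would also like to know how long a detour the centroid can make, and how much of it is caused by unequal gains.

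Linearization settles these questions only for small displacements. For fixed gains and a fixed non-collinear final formation, a distant convergence point is reached only by lingering near unstable equilibria, where the flow is most sensitive.

\subsection{Literature Review}
The closest work is \cite{JG}. It derives the conserved weighted sum of headings used below. For two agents, it expresses the convergence point as an integral, and shows that scaling the gains moves this point along a line toward the initial centroid.

For equal gains, the headings evolve by a common M\"obius transformation, and the dynamics reduce to low dimension \cite{WS}, \cite{MMS}. Chen, Engelbrecht and Mirollo \cite{CEM} identified the reduced system as a gradient flow on the hyperbolic disc, and proved uniqueness of its equilibrium on generic orbits. Burns et al.\ \cite{Burns} recently gave a global Morse-theoretic description of the equal-gain flow, much of which persists under small perturbations. These results concern the headings alone. With unequal gains there is no common M\"obius transformation. We show that the physical position of the centroid supplies a global coordinate in its place. To our knowledge, this is new even for equal gains.

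Length bounds are known for planar steepest descent curves of convex and quasi-convex functions \cite{MP}, \cite{DLS}. Such curves approach each of their later points monotonically. The centroid need not do so, as Section~\ref{sec:sharp} shows.

The sign behind our proof has a classical counterpart. A Prytz planimeter, or a bicycle, turns in the direction in which its front end traces a small loop \cite{Foote}, \cite{FLT}. Each agent turns out to obey the bicycle equation, with the centroid as front wheel. The passage from a local to a global inverse follows Hadamard's completeness argument.

\subsection{Contributions}
For all-to-all coupling, constant positive gains and no common turning rate, we prove the following.
\begin{itemize}
\item For $N\ge3$, the map from initial headings to final formation and centroid displacement is an analytic diffeomorphism from the basin of the non-collinear balanced formations onto the product of those formations with the plane (Theorem~\ref{thm:main}). The basin is open, and has full measure when $N$ is odd.
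\item For every $N\ge2$ and all initial headings, arc length along the centroid's path is at most $17\kappa$ times chord length, where $\kappa$ is the gain ratio (Theorem~\ref{thm:arc}).
\item The best constant in this inequality is at most $\sqrt2$ for two agents. It lies between $\kappa/5$ and $17\kappa$ for each $N\ge3$ (Theorem~\ref{thm:sharp}).
\end{itemize}
An example with three agents shows that an arbitrarily weak negative gain can make the path meet itself.

\subsection{Organization}
Section~\ref{sec:model} sets up the problem. Section~\ref{sec:terminal} determines the reachable terminal states, and Section~\ref{sec:path} treats the path of the centroid. Section~\ref{sec:sharp} establishes sharpness, and Section~\ref{sec:end} lists open questions. The Appendix proves some standard local facts.

\section{System Description and Problem Formulation}\label{sec:model}

\subsection{System Model}
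Agent $k$ has position $r_k\in\mathbb C$ and heading $\theta_k$, and obeys
\begin{equation}\label{model}
\dot r_k=e^{i\theta_k},\qquad
\dot\theta_k=-\frac{K_k}{N}\sum_{j=1}^N\sin(\theta_j-\theta_k),\qquad k=1,\dots,N.
\end{equation}
This is the law of \cite{JG} with $\omega_0=0$. The gains $K_k$ are constant and, unless stated otherwise, positive.

\subsection{Notations}
We write $\av$ for the average over $k$, and $\ip{\cdot}{\cdot}$ for the Euclidean inner product on $\mathbb C=\mathbb R^2$. Put
\[
z_k=e^{i\theta_k},\quad \ell_k=1/K_k,\quad \bar K=\av K_k,\quad
\bar\ell=\av\ell_k,\quad \kappa=K_{\max}\ell_{\max}.
\]
We use $\bar K\le K_{\max}$ and $1/K_{\max}\le\bar\ell\le\ell_{\max}$ without comment. The heading vector is $\bt\in\mathbb T^N$. The centroid is $R=\av r_k$, and its velocity is
\[
p=\av z_k=\rho e^{i\Psi},\qquad 0\le\rho\le1.
\]
Where $p\ne0$, let $\phi_k=\theta_k-\Psi$. Angles are followed continuously in $\mathbb R$. A prime denotes differentiation with respect to the arc length $s$ of the centroid, so $ds=\rho\,dt$.

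\subsection{Background}
The heading equation can be written as
\begin{equation}\label{heading}
\ell_k\dot\theta_k=-\ip{p}{iz_k}=\rho\sin\phi_k .
\end{equation}
Since $\av\sin\phi_k=0$, the quantity $\av(\ell_k\theta_k)$ is conserved \cite{JG}. Also,
\begin{equation}\label{M}
\dot p=-M(\bt)p,\qquad M(\bt)x=\av\big(K_k\ip{x}{iz_k}\,iz_k\big).
\end{equation}
Hence $p$ vanishes either always or never. In the second case,
\begin{equation}\label{polar}
\dot\rho=-a\rho,\qquad \dot\Psi=b,
\end{equation}
where
\[
a=\av(K_k\sin^2\phi_k),\qquad b=\av(K_k\sin\phi_k\cos\phi_k),\qquad c=\av(K_k\cos^2\phi_k).
\]
These satisfy $a+c=\bar K$, $|b|\le\bar K/2$ and $b^2\le\bar Ka$.

For $N\ge3$, let $\mathcal B$ be the set of \emph{non-collinear balanced formations}. These are the states with $p=0$ whose vectors $z_k$ do not all lie on one line. On $\mathcal B$, the differential $dp$ has rank two and $M$ is positive definite. Thus $\mathcal B$ is an analytic manifold of dimension $N-2$. If $N$ is odd, it contains every balanced formation.

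Let $\mathcal U$ be the set of initial headings whose solutions converge to a point of $\mathcal B$. On $\mathcal U$, define the \emph{final formation}, the \emph{displacement} and the \emph{stopping length} by
\[
\bt_f=\lim_{t\to\infty}\bt(t),\qquad
D=\int_0^\infty p\,dt=R(\infty)-R(0),\qquad
S=\int_0^\infty\rho\,dt .
\]
The following lemma is proved in the Appendix.

\begin{lem}\label{lem:local}
Let $N\ge3$.
\begin{enumerate}
\item[(i)] The set $\mathcal U$ is open, and $\bt_f$ and $D$ are analytic on it. The quantities $\bt(t)-\bt_f$ and $p(t)$, and their derivatives with respect to $\bt(0)$, decay exponentially, locally uniformly on $\mathcal U$.
\item[(ii)] The map $\bt_f:\mathcal U\to\mathcal B$ is a submersion. For $\bt^*\in\mathcal B$, the set $W=\bt_f^{-1}(\bt^*)$ is a connected surface, invariant in both time directions, and $dD$ is invertible on $T_{\bt^*}W$.
\item[(iii)] If $N$ is odd, $\mathcal U$ has full measure in $\mathbb T^N$.
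\end{enumerate}
\end{lem}

In particular, $S$ is continuous on $\mathcal U$, and is $C^1$ where $p\neq0$.

\subsection{Problem Description}
We call $(\bt_f,D)$ the \emph{terminal state} of a run. For fixed gains, the problem is to find the image and the fibres of
\[
\mathcal T=(\bt_f,D):\mathcal U\longrightarrow\mathcal B\times\mathbb C,
\]
and to compare the distance travelled by the centroid with its displacement.

\section{Reachable Terminal States}\label{sec:terminal}

Throughout this section, $N\ge3$. Fix $\bt^*\in\mathcal B$ and its surface $W$, and put $X=-D$ on $W$. Then $X$ is the position of the centroid relative to its convergence point, and $\dot X=p$ along solutions. The only zero of $p$ on $W$ is $\bt^*$.

We first show that $X$ is a local diffeomorphism. We then bound $dS$ by $dX$, which makes $X$ a global one.

\subsection{Variations With the Same Final Formation}
Take a solution in $W\setminus\{\bt^*\}$. Let $\bx(t)\in T_{\bt(t)}W$ solve the linearized heading equation along it. We call $\bx$ \emph{transverse} if it is not a multiple of $\dot\bt$. Define
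\begin{equation}\label{defs}
y=dX(\bx),\qquad w=\ip{y}{ie^{i\Psi}},\qquad \zeta_k=\ell_k\xi_k+\ip{y}{iz_k}.
\end{equation}
Thus $w$ is the sideways separation of two neighbouring centroid paths. We have $\dot y=dp(\bx)$. By Lemma~\ref{lem:local}, $\bx$, $y$, $w$ and $\zeta_k$ all tend to zero exponentially.

\begin{remark}
By \eqref{heading}, the point $R+\ell_kz_k$ always moves parallel to $z_k$. It is the rear wheel of a bicycle of length $\ell_k$ with front wheel $R$, and $\zeta_k$ is the sideways separation of neighbouring rear wheels.
\end{remark}

\begin{lem}\label{lem:sign}
Let $\bx$ be transverse. After replacing $\bx$ by $-\bx$ if necessary, $w$ and all the $\zeta_k$ are positive for every $t\ge0$. Moreover,
\begin{equation}\label{zeta}
\dot\zeta_k=K_k\rho\,(\zeta_k\cos\phi_k-w),\qquad \av\zeta_k=\rho w .
\end{equation}
\end{lem}

\begin{IEEEproof}
Linearizing \eqref{heading} gives $\ell_k\dot\xi_k=-\ip{\dot y}{iz_k}+\ip{p}{z_k}\xi_k$. Therefore
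\begin{align*}
\dot\zeta_k&=\ip{p}{z_k}\xi_k+K_k\ip{y}{z_k}\ip{p}{iz_k}\\
&=K_k\ip{p}{z_k}\zeta_k-K_k\big(\ip{p}{z_k}\ip{y}{iz_k}-\ip{p}{iz_k}\ip{y}{z_k}\big).
\end{align*}
The last bracket equals $\ip{y}{ip}=\rho w$, which proves the first identity. The quantity $\av(\ell_k\xi_k)$ is conserved and tends to zero, so it vanishes. Averaging $\zeta_k$ then gives the second identity.

The path has finite length $S$, and $\zeta_k$ vanishes at its end. So, in arc length,
\begin{equation}\label{zetaint}
\zeta_k(s)=\int_s^S K_k\,w(\sigma)\exp\Big(-K_k\int_s^\sigma\cos\phi_k\Big)\,d\sigma .
\end{equation}
For large $t$, the map $dX$ is invertible on $T_{\bt(t)}W$ by Lemma~\ref{lem:local}(ii). It sends the independent vectors $\bx,\dot\bt$ to $y,p$. Hence $w\ne0$ for large $t$, and we choose the sign so that $w>0$ there.

Suppose $w$ has a zero, and take the last one. At that point every $\zeta_k$ is positive by \eqref{zetaint}, contradicting $\av\zeta_k=\rho w=0$. Thus $w>0$ throughout, and \eqref{zetaint} gives $\zeta_k>0$.
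\end{IEEEproof}

\begin{cor}\label{cor:local}
Every vector $\bx$ tangent to $W$ satisfies
\begin{equation}\label{inverse}
\av(\ell_k|\xi_k|)\le2\,|dX(\bx)| .
\end{equation}
In particular, $X:W\to\mathbb C$ is a local diffeomorphism.
\end{cor}

\begin{IEEEproof}
For transverse $\bx$, Lemma~\ref{lem:sign} gives $\av|\zeta_k|=\rho|w|\le|y|$. Now use $\ell_k|\xi_k|\le|\zeta_k|+|y|$. Transverse vectors are dense in the tangent bundle of $W$, so the inequality extends by continuity.
\end{IEEEproof}

\subsection{Variation of the Stopping Length}
The variation of $S$ involves the integral of $w$ against the curvature of the path. Two lemmas prepare its estimate. The first represents $w$, using the classical spectral solution of a renewal equation.

\begin{lem}\label{lem:renewal}
Let $\bx$ be transverse with $w>0$. There are nonnegative functions $g$ and $u$ such that
\begin{equation}\label{renewal}
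w(s)=g(s)+\int_s^S\Big(\frac1{\bar\ell}+u(\sigma-s)\Big)g(\sigma)\,d\sigma
\end{equation}
and
\begin{equation}\label{gbounds}
g\ge(1-\rho)w,\qquad \int_0^S g\,ds\le\bar\ell\,w(0),\qquad
\int_0^\infty u^2\le\frac{\bar K\ell_{\max}}{\bar\ell}.
\end{equation}
\end{lem}

\begin{IEEEproof}
Put
\[
v_k(s)=\int_s^SK_ke^{-K_k(\sigma-s)}w(\sigma)\,d\sigma,\qquad g=w-\av v_k .
\]
By \eqref{zetaint}, $v_k\le\zeta_k$, so $g\ge(1-\rho)w\geq0$. Define $(A\pmb x)_k=K_k(x_k-\av\pmb x)$ on $\mathbb R^N$, and let $\pmb K$ and $\pmb\ell$ have entries $K_k$ and $\ell_k$. Then $\pmb v'=A\pmb v-g\pmb K$ and $\pmb v(S)=0$, so
\begin{equation}\label{duhamel}
\pmb v(s)=\int_s^Se^{-(\sigma-s)A}\pmb K\,g(\sigma)\,d\sigma .
\end{equation}

Use the inner product $(\pmb x,\tilde{\pmb x})=\av(\ell_kx_k\tilde x_k)$. Since
\[
(A\pmb x,\tilde{\pmb x})=\av(x_k\tilde x_k)-\av\pmb x\,\av\tilde{\pmb x},
\]
the operator $A$ is self-adjoint and positive semidefinite, with kernel spanned by $\pmb1$. Write $\pmb K=\pmb1/\bar\ell+\pmb h$, so that $(\pmb h,\pmb1)=0$, and set $u(\tau)=(\pmb h,e^{-\tau A}\pmb h)$. Because $\av\pmb v=(\pmb K,\pmb v)$, equation \eqref{duhamel} gives \eqref{renewal}.

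The spectral theorem gives $0\le u\le(\pmb h,\pmb h)\le\bar K$. Also $A\pmb\ell=-\bar\ell\,\pmb h$, so
\[
\int_0^\infty u=-\frac{(\pmb h,\pmb\ell)}{\bar\ell}
=\frac{\av\ell_k^2}{\bar\ell^{\,2}}-1\le\frac{\ell_{\max}}{\bar\ell}.
\]
These two facts bound $\int u^2$. Finally, \eqref{renewal} at $s=0$ gives $w(0)\ge\bar\ell^{-1}\int g$.
\end{IEEEproof}

The second lemma controls the direction of the centroid while it moves fast.

\begin{lem}\label{lem:fast}
On any part of a solution where $\rho\ge1/2$,
\[
|\Psi'|\le\bar K,\qquad \int(\Psi')^2ds\le\bar K,\qquad \sup\Psi-\inf\Psi\le4\kappa .
\]
\end{lem}

\begin{IEEEproof}
By \eqref{polar}, $\rho'=-a$ and $\Psi'=b/\rho$. Hence $|\Psi'|\le\bar K$ and $\int a\,ds\le1/2$. The second bound follows from $(\Psi')^2\le\bar Ka/\rho^2=\bar K(1/\rho)'$.

For the third, put
\[
\chi=\Psi+\frac{\av(\ell_k\sin2\phi_k)}{2\bar\ell},\qquad
q=\frac{\av(\ell_k\sin^2\phi_k)}{\bar\ell}.
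\]
From $\phi_k'=K_k\sin\phi_k-\Psi'$ and $\av\sin\phi_k=0$, we obtain
\[
\chi'=2q\Psi'-\frac2{\bar\ell}\av\sin^3\phi_k .
\]
Now $q^2\le q\le\ell_{\max}^2a/\bar\ell$ and $\av|\sin^3\phi_k|\le\ell_{\max}a$. By the Cauchy--Schwarz inequality,
\[
\int|\chi'|\,ds\le2\sqrt{\frac{\bar K\ell_{\max}^2}{2\bar\ell}}+\frac{\ell_{\max}}{\bar\ell}
\le(\sqrt2+1)\kappa .
\]
The claim follows because $|\chi-\Psi|\le1/2$ and $\kappa\ge1$.
\end{IEEEproof}

We can now prove the central estimate.

\begin{lem}\label{lem:length}
Every vector $\bx$ tangent to $W\setminus\{\bt^*\}$ satisfies
\[
|dS(\bx)|\le17\kappa\,|dX(\bx)| .
\]
\end{lem}

\begin{IEEEproof}
By continuity and scaling, assume that $\bx$ is transverse and $w(0)=1$. Then $|y(0)|\ge1$. Differentiating under the integral and integrating by parts gives
\[
dS(\bx)=\int_0^\infty\ip{\dot y}{e^{i\Psi}}\,dt
=-\ip{y(0)}{e^{i\Psi(0)}}-\int_0^\infty wb\,dt .
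\]
It suffices to bound the last integral by $16\kappa$ in absolute value. Let $t_*\ge0$ be the first time at which $\rho\le1/2$, and let $s_*$ be the corresponding arc length. Split the integral at $t_*$ into $I_1+I_2$.

\emph{Before $t_*$:} If $t_*=0$, then $I_1=0$. Otherwise, \eqref{renewal} gives
\[
I_1=\int_0^{s_*}g\Psi'\,ds+\int_0^Sg(\sigma)\int_0^{\min(\sigma,s_*)}
\Big(\frac1{\bar\ell}+u(\sigma-s)\Big)\Psi'(s)\,ds\,d\sigma .
\]
Apply Lemma~\ref{lem:fast} and \eqref{gbounds}, with Cauchy--Schwarz on the term containing $u$:
\begin{equation}\label{I1}
|I_1|\le\bar\ell\Big(\bar K+\frac{4\kappa}{\bar\ell}
+\bar K\sqrt{\ell_{\max}/\bar\ell}\Big)\le6\kappa .
\end{equation}

\emph{After $t_*$:} Here $w\le2g$, so
\begin{equation}\label{E}
E:=K_{\max}\int_{t_*}^\infty\rho w\,dt\le2K_{\max}\bar\ell\le2\kappa .
\end{equation}
By \eqref{zeta} and positivity, $\frac{d}{dt}\av(\ell_k\zeta_k)\le\rho(\rho-1)w\le0$. Hence, at all times,
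\[
\rho w=\av\zeta_k\le K_{\max}\av\big(\ell_k\zeta_k(0)\big)\le\kappa .
\]
Either $t_*=0$ or $\rho(t_*)=1/2$. In both cases $w(t_*)\le2\kappa$.

Differentiate $\rho w=\av\zeta_k$ and $b=\frac12\av(K_k\sin2\phi_k)$. This gives
\begin{align*}
\dot w&=-cw+e_1,& e_1&=\av(K_k\zeta_k\cos\phi_k),& |e_1|&\le K_{\max}\rho w,\\
\dot b&=(a-c)b+e_2,& e_2&=\rho\av(K_k^2\cos2\phi_k\sin\phi_k),& |e_2|&\le K_{\max}\bar K\rho .
\end{align*}
The first equation yields $\int_{t_*}^\infty cw\,dt\le w(t_*)+E\le4\kappa$. Since $a+c=\bar K$, the two equations together yield
\[
\bar K\,wb=\frac{d}{dt}(wb)+(3cw-e_1)b-e_2w .
\]
Integrating, and using $|b|\le\bar K/2$ and \eqref{E}, we get
\[
|I_2|\le\tfrac12w(t_*)+\tfrac32\int_{t_*}^\infty cw\,dt+\tfrac32E\le10\kappa .
\]
Together with \eqref{I1}, this proves the lemma.
\end{IEEEproof}

\subsection{Existence and Uniqueness of the Initial Headings}
We use one standard fact. A local isometry from a complete connected Riemannian manifold to a connected Riemannian manifold is a surjective covering map \cite[Ch.~7]{doCarmo}.

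\begin{thm}\label{thm:main}
Consider $N\ge3$ agents obeying \eqref{model} with fixed positive gains. Then $\mathcal T:\mathcal U\to\mathcal B\times\mathbb C$ is an analytic diffeomorphism. Thus, for every non-collinear balanced formation $\bt^*$ and every $d\in\mathbb C$, exactly one vector of initial headings $\pmb\Theta(\bt^*,d)$ has final formation $\bt^*$ and displacement $d$. With the angles $\Theta_k$ chosen continuously in $d$,
\begin{align}
\frac1N\sum_{k=1}^N\frac{|\Theta_k(\bt^*,d_1)-\Theta_k(\bt^*,d_2)|}{K_k}&\le2\,|d_1-d_2|,\label{lip1}\\
\big|S(\pmb\Theta(\bt^*,d_1))-S(\pmb\Theta(\bt^*,d_2))\big|&\le17\kappa\,|d_1-d_2| .\label{lip2}
\end{align}
\end{thm}

\begin{IEEEproof}
Fix $\bt^*$. By Corollary~\ref{cor:local}, the Euclidean metric pulls back under $X$ to a Riemannian metric on $W$. By Lemma~\ref{lem:length} and continuity at $\bt^*$, the function $S$ is $17\kappa$-Lipschitz for this metric.

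We claim that each set $\{S\le\Lambda\}\subset W$ is compact. Take a small closed disc $V\subset W$ around $\bt^*$, and let $\rho_0>0$ be the minimum of $\rho$ on its boundary. A solution starting in $W\setminus V$ must reach that boundary. Until it does, $\rho\ge\rho_0$, because $\rho$ is nonincreasing. If $S\le\Lambda$, it therefore reaches $V$ within time $\Lambda/\rho_0$. So $\{S\le\Lambda\}$ is a closed subset of the image of $[0,\Lambda/\rho_0]\times V$ under the backward flow, which is compact.

A Cauchy sequence in $W$ has bounded $S$, so it converges. Hence $W$ is complete, and $X:W\to\mathbb C$ is a covering map. Since $W$ is connected and $\mathbb C$ is simply connected, $X$ is a diffeomorphism.

This holds for every $\bt^*$, so $\mathcal T$ is bijective. Its differential is invertible, because $\bt_f$ is a submersion and $dD$ is invertible on $\ker d\bt_f$. Thus $\mathcal T$ is an analytic diffeomorphism. Integrating \eqref{inverse} and Lemma~\ref{lem:length} along the preimage of a straight segment gives \eqref{lip1} and \eqref{lip2}.
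\end{IEEEproof}

\begin{cor}\label{cor:planar}
Under the conditions of Theorem~\ref{thm:main}, fix $\bt^*\in\mathcal B$. In every run with final formation $\bt^*$, the position $x=R-R(\infty)$ determines all $N$ headings. It obeys an autonomous planar equation $\dot x=F(x)$, where $F$ is analytic and $2K_{\max}$-Lipschitz on $\mathbb C$.
\end{cor}

\begin{IEEEproof}
We have $\bt(t)=\pmb\Theta(\bt^*,-x(t))$. Take $F(x)=\av e^{i\Theta_k(\bt^*,-x)}$ and apply \eqref{lip1}.
\end{IEEEproof}

\begin{remark}
Consider all nonconstant solutions with a given final formation in $\mathcal B$ and a given convergence point, extended to negative times. By Corollary~\ref{cor:planar}, their centroid paths foliate the plane with that point removed.
\end{remark}

\section{Path of the Centroid}\label{sec:path}

The constant in \eqref{lip2} does not involve $N$. This allows us to remove every restriction on the initial headings.

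\begin{thm}\label{thm:arc}
Consider $N\ge2$ agents obeying \eqref{model} with positive gains and arbitrary initial headings. For all $t_1<t_2$,
\begin{equation}\label{arc}
\int_{t_1}^{t_2}|\dot R|\,dt\le17\,\frac{K_{\max}}{K_{\min}}\,|R(t_2)-R(t_1)| .
\end{equation}
\end{thm}

\begin{IEEEproof}
For a solution in $\mathcal U$, the left side is $S(\bt(t_1))-S(\bt(t_2))$, while $R(t_2)-R(t_1)=D(\bt(t_1))-D(\bt(t_2))$. So \eqref{arc} follows from \eqref{lip2}.

For odd $N$, the set $\mathcal U$ is dense, and both sides depend continuously on the initial headings. Hence \eqref{arc} holds for every solution.

For even $N$, take $n$ identical copies of each agent and one further copy of agent~1. The new group has odd size and the same gain ratio, so it satisfies \eqref{arc}. Copies remain identical. The new group therefore follows \eqref{heading}, with the weights $1/N$ in $p$ replaced by weights that tend to $1/N$ as $n\to\infty$. Continuous dependence on $[t_1,t_2]$ gives \eqref{arc} in the limit.
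\end{IEEEproof}

\begin{cor}\label{cor:simple}
Let the gains be positive and $p(0)\ne0$. Then the centroid never visits a point twice. Either $|R(t)|\to\infty$, or the path has finite length and its convergence point differs from every $R(t)$.
\end{cor}

\begin{IEEEproof}
Since $p$ never vanishes, the left side of \eqref{arc} is positive and increases with $t_2$. The alternatives correspond to its limit being infinite or finite.
\end{IEEEproof}

\begin{remark}
The two-agent locus of convergence points in \cite{JG} approaches the initial centroid as the gains grow. By Corollary~\ref{cor:simple}, no positive gains bring an unbalanced group of any size back to that point.
\end{remark}

\begin{remark}
Reversing time changes the sign of every gain, and replaces the centroid's path by a congruent one. So \eqref{arc} also holds for the synchronizing law, where all gains are negative, with $|K_k|$ in place of $K_k$.
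\end{remark}

\section{Two, Three and More Agents: Sharpness}\label{sec:sharp}

Let $C_N(\kappa)$ be the supremum of the ratio of arc length to chord length, over all positive gains with ratio $\kappa$ and all nonconstant arcs of centroid paths.

\begin{thm}\label{thm:sharp}
For every $\kappa\ge1$,
\[
C_2(\kappa)\le\sqrt2,\qquad\quad \kappa/5\le C_N(\kappa)\le17\kappa\quad(N\ge3).
\]
For three agents with gains $(\kappa,\kappa,1)$, complete runs also show linear growth: the supremum of $S/|D|$ over $\mathcal U\setminus\mathcal B$ is at least $(\kappa+2)/\pi$.
\end{thm}

\begin{IEEEproof}
\emph{Two agents:} Label the agents so that $\delta=\theta_2-\theta_1\in[0,\pi)$. Then $\Psi=(\theta_1+\theta_2)/2$ and $\dot\theta_1\le0\le\dot\theta_2$. So $|\dot\Psi|\le\dot\delta/2$, and $\Psi$ stays in an interval of length $\pi/2$. Projecting the velocity on the middle direction of that interval gives the bound $\sqrt2$.

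\emph{Three or more agents:} The upper bound is Theorem~\ref{thm:arc}. For the lower bound, let $m=\lfloor N/2\rfloor+1$ and $n=N-m$, so that $n<m\le3n$. Give $m$ agents gain $\kappa$ and a common heading $\alpha$. Give the others gain $1$ and a common heading $\beta$. With $\delta=\alpha-\beta\in(0,\pi)$,
\[
\dot\alpha=\frac{\kappa n}{N}\sin\delta,\qquad
\dot\beta=-\frac mN\sin\delta,\qquad
p=\frac{e^{i\alpha}}N\big(m+ne^{-i\delta}\big).
\]
As $t$ runs over $\mathbb R$, $\delta$ increases from $0$ to $\pi$. Meanwhile $\alpha$ increases by $\pi-\gamma$, where $\gamma=\pi m/(\kappa n+m)$. At both ends, $p$ has a nonzero limit whose direction is the limit of $\alpha$. The path is thus a hairpin with opening angle $\gamma$.

The arc of length $2\Lambda$ centred at $R(0)$ has chord $2\Lambda\sin(\gamma/2)+o(\Lambda)$. Therefore
\[
C_N(\kappa)\ge\frac1{\sin(\gamma/2)}\ge\frac2\pi\Big(1+\frac{\kappa n}m\Big)>\frac\kappa5 .
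\]

\emph{Complete runs:} Let $N=3$, so that $2/\gamma=(\kappa+2)/\pi$. The solution above joins a synchronized state $\bt^-$ to an equilibrium $\bt^+$ with $\rho=1/3$. Choose points $\bt^j(0)\in\mathcal U$ converging to its value at $t=0$. After small rotations, they all lie in its plane $\av(\ell_k\theta_k)=\text{const}$. In this plane, $\bt^\pm$ are isolated equilibria, and $\bt^-$ is a strict local maximum of $\rho$.

Fix $\epsilon>0$. Take small closed discs $V_\pm$ around $\bt^\pm$, free of other equilibria, on which $\Psi$ varies by less than $\epsilon$. Since $\rho$ increases backward in time, $\bt^-$ is stable for the backward flow. Hence there is a $T$ such that, for large $j$, the solution $\bt^j$ lies in $V_-$ for $t\le-T$. We may also take $T$ such that $\bt^j$ lies in $V_+$ from time $T$ until an exit time $T_j\to\infty$.

Before it exits, $\bt^j$ passes within $o(1)$ of $\bt^+$. It then crosses the outer half of $V_+$, where $\dot\rho$ is bounded away from zero. So $\rho(T_j)\le1/3-\eta$ for large $j$, with $\eta>0$ independent of $j$. All unbalanced equilibria have $\rho\ge1/3$, so $\{\rho\le1/3-\eta\}$ is a compact subset of $\mathcal U$. The length travelled after $T_j$ is therefore bounded.

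Let $\Lambda_j=S(\bt^j(0))$, which tends to infinity. Start the run at the negative time from which the length up to time $0$ is also $\Lambda_j$. This run has $S=2\Lambda_j$ and
\[
|D|\le2\Lambda_j\big(\sin(\gamma/2)+\epsilon\big)+O(1).
\]
Let $j\to\infty$, and then $\epsilon\to0$.
\end{IEEEproof}

Jain and Ghose \cite{JG} observed that balancing can survive a negative gain. The absence of self-intersections need not survive.

\begin{example}
Take three agents with gains $(1,1,-\epsilon)$, where $0<\epsilon<1/2$. At a balanced formation, $M$ has eigenvalues $1/2$ and $(1-2\epsilon)/6$, so the balanced set is still locally exponentially attracting. Give the first two agents heading $\alpha$ and the third heading $\alpha-\delta$, with $0<\delta<\pi$. Then
\[
\dot\alpha=\tfrac13\sin\delta,\qquad \dot\delta=\tfrac13(1-2\epsilon)\sin\delta,\qquad
p=\tfrac13e^{i\alpha}\big(2+e^{-i\delta}\big).
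\]
Over $t\in\mathbb R$, the direction $\Psi$ increases by $\pi/(1-2\epsilon)>\pi$. A simple curve with two infinite ends and limiting tangent directions has net turning at most $\pi$. To see this, close it with an arc of a large circle and apply the theorem of turning tangents. Hence this centroid path meets itself, however small $\epsilon$ is.
\end{example}

\section{Conclusions}\label{sec:end}
For $N\ge3$ and any positive gains, the final formation and the centroid displacement are global coordinates on the basin of the non-collinear balanced formations. They can be prescribed independently, and together they determine the initial headings. The worst detour of the centroid is bounded for two agents. For three or more it is of the order of the gain ratio, whatever the size of the group.

The constant $17$ has not been optimized. For odd $N\to\infty$, the hairpins of Section~\ref{sec:sharp} give the lower bound $1/\sin\big(\pi/(2\kappa+2)\big)$, and we do not know whether this equals $\sup_NC_N(\kappa)$. Theorem~\ref{thm:main} does not cover collinear final formations. Incomplete communication graphs and a nonzero common turning rate also remain open.

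\section{Appendix}
\begin{IEEEproof}[Proof of Lemma~\ref{lem:local}]
(i) Regard $p$ as the vector $(\av\cos\theta_k,\av\sin\theta_k)$, and extend \eqref{heading} and \eqref{M} holomorphically to complex $\bt$. On a small complex ball around a point of $\mathcal B$, the Hermitian part of $M$ is at least $\mu I$ for some $\mu>0$, and $|\dot\bt|\le C|p|$. A solution starting in a sufficiently smaller ball therefore stays in the first ball and satisfies $|p(t)|\le e^{-\mu t}|p(0)|$.

It follows that $\bt(t)$ and $\int_0^tp$ converge uniformly and exponentially. Their limits are holomorphic in $\bt(0)$, and Cauchy's estimates give the same convergence for derivatives. For real data, the limit is balanced and remains non-collinear. Composing with the finite-time flow extends these conclusions to all of $\mathcal U$.

(ii) The map $\bt_f$ is the identity on $\mathcal B$, so it is a submersion near $\mathcal B$. It is constant along solutions, so it is a submersion on all of $\mathcal U$. Each point of $W$ is joined to $\bt^*$ by its own solution. At $\bt^*$, equation \eqref{M} gives $dD=M^{-1}dp$. The kernel of this map is $T_{\bt^*}\mathcal B$, which meets $T_{\bt^*}W=\ker d\bt_f$ only in zero.

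(iii) By \eqref{polar} and LaSalle's principle, every solution approaches the set of equilibria. For odd $N$, a solution with a balanced limit point lies in $\mathcal U$, by (i). The other equilibria form finitely many circles, on which every $\phi_k$ is $0$ or $\pi$. A solution approaching such a circle converges to a point of it, because $\av(\ell_k\theta_k)$ is conserved.

At that point, at least two agents have $\phi_k=0$. Turning them in opposite directions decreases $\rho$ to second order, as in \cite{JG}. The Jacobian of the heading equation is $-\operatorname{diag}(K_k)$ times the Hessian of $N\rho^2/2$, so it has a positive eigenvalue. By the centre-stable manifold theorem, solutions that remain near this point lie in a $C^1$ submanifold of positive codimension. Finitely many such neighbourhoods cover the circles. The complement of $\mathcal U$ is contained in the preimages of these submanifolds under the integer-time maps, and so has measure zero.
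\end{IEEEproof}

\end{document}
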